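# Strategy-proof Clustering in Large Societies with Logarithmically Many Spare Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a clustering technique selects at most $k$ service points from a finite set of sites, using $r$ aggregate statistics of discretized reports, and that each individual must use the service point of her cluster. We prove that in a large society every such technique is reproduced by a deterministic strategy-proof method with at most $k+\log_2 r+2$ clusters. This holds at every preference profile, up to an arbitrarily small change in the per capita statistics and an arbitrarily small fraction of individuals. Preferences are unrestricted. For Euclidean preferences in the unit square, $k+O(\log(1/\varepsilon))$ clusters then bring the average cost within an additive $\varepsilon$ of the $k$-median or $k$-means optimum. These methods are not anonymous. Anonymous methods can need about $\sqrt k$ spare clusters or more even when $r=1$, while $2k$ clusters suffice for them if each individual may be served by either of two perturbed outputs of the technique.

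JEL classification numbers: C44, D70.

Keywords: clustering methods, strategy-proofness, large societies, facility location, anonymity.

## 1 Introduction

Consider a planner who must divide a region into districts and give each district a school. She has a clustering technique that she would trust with the true data, but the data come from the families, and each family cares about the school it is sent to. Perote-Peña and Perote (2003) show that she cannot make truth-telling a dominant strategy if, on their domain of single-peaked preferences in the plane, she always groups close agents, isolates remote ones and locates each school efficiently for its cluster. Their theorem leaves her with a quantitative question. How much of her technique must she give up?

Most answers in the literature are discouraging. A single facility on a line can be located well, see Moulin (1980), but with unrestricted preferences a single public decision among three or more attainable outcomes is either manipulable or dictatorial, see Gibbard (1973) and Satterthwaite (1975). If agents choose freely among $k\ge 3$ facilities on a line, no anonymous deterministic strategy-proof rule stays within a bounded factor of the optimal cost, see Fotakis and Tzamos (2014). Golomb and Tzamos (2017) obtain a deterministic additive error of order $1/k$ on the unit interval, and Fotakis and Patsilinakos (2021) obtain positive results for well-separated data on the line.

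Lotteries help when agents can be assigned to facilities. Fotakis and Tzamos (2013) come within a factor $4k$ of the optimum. Nissim, Smorodinsky and Tennenholtz (2012), in the work closest to ours, make the expected loss vanish in large societies for very general objectives, with strict incentives and no additional facilities. We know of no comparable general result without lotteries.

In this paper we obtain one from two features of the clustering model: agents are assigned to their clusters, and the number of clusters is not rigidly fixed. Take any technique that selects $k$ out of finitely many sites on the basis of $r$ discretized aggregates. In a large society, $\log_2 r+2$ spare clusters make it exactly strategy-proof, in the following sense. At every profile, almost all agents receive their favorite site in a single output of the technique, computed from almost the true aggregates (Theorem 5). For $k$-median and $k$-means in the unit square, the additive loss in large societies therefore falls exponentially with the number of spare clusters, at a rate independent of $k$ (Theorem 6).

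The natural way to remove incentives is to let each agent choose among sites computed from the reports of the others. The difficulty is that, near a tie, different agents then face different sets of sites. This multiplies the clusters, and it may deny each agent precisely the site that was meant for her. Rounding the data only moves the ties, and any fixed sample of agents is unrepresentative at some profile. We divide society into blocks and arrange that, at every profile, the disagreement is confined to a few blocks, each of which needs only one additional site.

The blocks treat agents according to their names, and this matters. An anonymous method may need more than $\sqrt k-1/2$ spare clusters for a technique that two spare clusters handle otherwise (Theorem 8). With $2k$ clusters, however, an anonymous method can serve every agent from one of two nearby outputs of the technique (Theorem 9).

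Several ideas are borrowed. Describing strategy-proof rules by menus is standard, see Barberà and Peleg (1990). Rounding so that leave-one-out estimates agree is the consensus method of Goldberg and Hartline (2003). Aggarwal et al. (2005) replace lotteries by the unequal treatment of agents in auctions. Our halving argument is the heavy-path count of Sleator and Tarjan (1983). The partition in the last step of the main proof is a version of the classical brick pattern, studied as a rounding device by Hoza and Klivans (2018) and Vander Woude et al. (2022).

Section 2 contains the model and the main result. Section 3 deals with transport costs and Section 4 with anonymity.

## 2 The model and the main result

Let $N=\{1,\dots,n\}$ be the set of *agents*. Let $\Re$ be any nonempty set of complete and transitive preference relations on $\mathbb R^2$, for instance all the continuous single-peaked ones. An *economy* is a list $\mathbf R=(R_1,\dots,R_n)\in\Re^n$. We write $d$ for Euclidean distance, $\|\cdot\|$ for the maximum norm and $e_j$ for the $j$-th unit vector. Logarithms are to base 2. The geometry of the plane plays no role in this section.

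**Definition 1** *An **allocation method** is a function $L:\Re^n\to(\mathbb R^2)^n$. Agent $i$ is served at $L_i(\mathbf R)$, and the agents served at the same location form a **cluster**. The method is **anonymous** if permuting the reports permutes the locations in the same way.*

**Definition 2** *An allocation method is **strategy-proof** if $L_i(\mathbf R)\,R_i\,L_i(R_i',\mathbf R_{-i})$ for all $\mathbf R\in\Re^n$, $i\in N$ and $R_i'\in\Re$.*

This is the incentive requirement of Perote-Peña and Perote (2003). We do not impose their exact conditions of grouping, separation and efficiency, and we let clusters depend on preferences rather than on peaks alone. We ask instead that the method follow a given technique.

Fix a finite set $Y$ of *sites* and an order on $Y$ that breaks indifferences. For nonempty $P\subseteq Y$, let $\operatorname{top}(R,P)$ be the best element of $P$ for $R$. A *plan* is a nonempty set of at most $k$ sites.

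**Definition 3** *A **clustering technique with $r$ statistics** consists of a function $g:\Re\to[0,1]^r$ with finitely many values and a function $F$ that assigns a plan to every attainable total $S(\mathbf R)=\sum_{i\in N}g(R_i)$. It sends agent $i$ to $\operatorname{top}(R_i,F(S(\mathbf R)))$.*

For example, $S$ may count the peaks in each of $r$ census tracts, and $F$ may be any algorithm run on those counts, including one that decides how many clusters to form. We assume neither continuity nor monotonicity of $F$.

The *type* of a preference $R$ consists of $g(R)$ and its ranking of $Y$ after indifferences are broken. There are finitely many types, which we number $1,\dots,m$. We write $g(j)$ and $\operatorname{top}(j,P)$ for a type $j$.

**Definition 4** *An allocation method **reproduces** a technique with **tolerance** $\tau$ and $f$ **exceptions** if for every economy $\mathbf R$ there is an economy $\mathbf R'$ such that $\|S(\mathbf R')-S(\mathbf R)\|\le\tau$ and*
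$$L_i(\mathbf R)=\operatorname{top}(R_i,F(S(\mathbf R')))$$
*for all but at most $f$ agents. Clusters served outside the plan $F(S(\mathbf R'))$ are called **spare**.*

Our main result is the following.

**Theorem 5** *Consider any clustering technique with $r$ statistics and $m$ types, and any integer $B\ge1$. For each of the choices*

*(a) $s=\lfloor\log r\rfloor+1$ and $\tau=2(4mB+1)5^{mB}$,*

*(b) $s=\lfloor\log (mB)\rfloor+1$ and $\tau=8m^2B^2$,*

*there is a strategy-proof allocation method that reproduces the technique with tolerance $\tau$, with $s\lceil n/B\rceil$ exceptions and with at most $s+1$ spare clusters.*

*In particular, for every $\delta>0$ and all $n\ge n_0(m,r,\delta)$, tolerance $\delta n$ and $\delta n$ exceptions are achieved with at most $k+\lfloor\log r\rfloor+2$ clusters.*

**Proof.** The last statement follows from (a) by fixing $B\ge 2s/\delta$ and letting $n$ grow.

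Divide $N$ into $B$ fixed *blocks* of at most $\lceil n/B\rceil$ agents each. Let $x_b\in\mathbb Z^m$ count the reports of each type in block $b$. Write $x=(x_1,\dots,x_B)$ and $x_{>b}=(x_{b+1},\dots,x_B)$. Our constructions are defined for all integer vectors, attainable or not, and we put
$$S(x)=\sum_{b}\sum_j x_{b,j}\,g(j).$$
For an integer vector $u$ of any dimension, let $U(u)$ be the set of integer vectors $u'$ with $\|u'-u\|\le2$.

For $v\in\mathbb R^r$, let $\widehat F(v)$ be the value of $F$ at an attainable total nearest to $v$ in the maximum norm, with ties broken in a fixed way. If $\|v-S(\mathbf R)\|\le\tau/2$, that total is within $\tau$ of $S(\mathbf R)$.

A *box* is a product of $m$ finite intervals of integers. A *summary* reads the blocks in order. Given a *history* $H=(Q_1,\dots,Q_{b-1})$, it specifies a partition of $\mathbb Z^m$ into boxes, and records the box $Q_b$ that contains $x_b$. To each complete history it attaches a plan. We write $P(x)$ for the resulting plan, and $P(H;x_b,x_{>b})$ for the plan obtained by continuing from $H$.

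A *weight bounded by $W$* assigns a nonnegative integer to every history together with vectors for the remaining blocks. It must satisfy the following conditions for all histories $H$ of length $b-1$ and all $x$.

(W1). $w(H;x_b,x_{>b})\ge\sum_Q w(H,Q;x_{>b})$, where the sum is over the boxes of the partition specified at $H$ that meet $U(x_b)$.

(W2). If $w(H;x_b,x_{>b})=0$, then $P(H;u,x_{>b})$ is the same for all $u\in U(x_b)$.

(W3). $w(\emptyset;x)\le W$.

We first turn a weighted summary into an allocation method, and then construct summaries for (a) and (b).

**Step 1.** *Suppose that a summary has a weight bounded by $W\ge 1$, and put $s=\lfloor\log W\rfloor+1$. Then there is a strategy-proof method that uses at most $s+1$ sites outside $P(x)$ and, outside at most $s$ blocks, gives every agent her top site in $P(x)$.*

Fix a block $b$ and the reports of all the other blocks. These determine the history $H$ before $b$, hence a partition into boxes, and they determine $x_{>b}$. Each box $Q$ thus has a weight $w(H,Q;x_{>b})$ and leads to a plan $P_Q$. Rank the boxes by decreasing weight, breaking ties by a fixed linear order.

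Call $u\in\mathbb Z^m$ *leading* if its own box ranks first among the boxes that meet $U(u)$. This notion does not depend on any report in block $b$. If two points are within distance 2, the box of each competes at the other. Therefore
$$\text{leading points } u,u' \text{ with } \|u-u'\|\le2 \text{ lie in the same box.}\tag{1}$$

Fix once and for all a site $y_0\in Y$. Let $i$ belong to block $b$, and let $z$ count the reports of the *other* members of her block. If she reports type $l$, the count of the block is $z+e_l$. We offer her a menu as follows.

(M1). If the points $z+e_1,\dots,z+e_m$ all lead to the same plan, the menu is that plan.

(M2). Otherwise, suppose that some $z+e_l$ is leading, and let $Q$ be its box. By (1), $Q$ does not depend on the choice of $l$. If $z\in Q$, the menu is $P_Q$. If $z\notin Q$, then $l$ is unique, being the only coordinate in which $z$ falls outside $Q$, and the menu is the single site $\operatorname{top}(l,P_Q)$.

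(M3). In all other cases the menu is $\{y_0\}$.

Each agent is served at the top site of her menu according to her report. Her report does not affect her menu, so the method is strategy-proof.

Now fix an economy. Let $w_b$ be the weight after its first $b$ blocks have been read. By (W1) and (W3),
$$W\ge w_0\ge w_1\ge\dots\ge w_B\ge0.$$
Call block $b$ *disturbed* if $w_{b-1}>0$ and $x_b$ is not leading. We establish three facts.

*At most $s$ blocks are disturbed.* If $x_b$ is not leading, a box other than its own meets $U(x_b)$ and has weight at least $w_b$. So (W1) gives $w_{b-1}\ge2w_b$. The weight just before the last disturbed block is at least 1. If there are $t\ge1$ disturbed blocks, it follows that $W\ge2^{t-1}$, so $t\le s$.

*In an undisturbed block, every agent receives her top site in $P(x)$.* Let her type be $j$, so that $z+e_j=x_b$. The claim is clear under (M1). If $w_{b-1}=0$, then (M1) applies by (W2). It remains to consider the case where $x_b$ is leading and (M1) fails. Then (M2) applies with the box of $x_b$, so $P_Q=P(x)$. Her menu is either $P(x)$ or, since $l=j$ when $z\notin Q$, the site $\operatorname{top}(j,P(x))$.

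*A disturbed block uses at most one site outside $P(x)\cup\{y_0\}$.* Only agents under (M2) can use such a site. For each of them the leading point has the form $x_b-e_j+e_l$, where $j$ is her type. These points are within distance 2 of one another, so by (1) they lie in one box $Q$. There are three cases.

**Case 1**: $x_b\in Q$. Then $P_Q=P(x)$ and no other site is used.

**Case 2**: $x_b$ lies below $Q$ in some coordinate $l_0$. Then $x_b-e_j\notin Q$ for every $j$, and $x_b-e_j+e_l\in Q$ forces $l=l_0$. All these agents are served at $\operatorname{top}(l_0,P_Q)$.

**Case 3**: $x_b$ lies above $Q$ in some coordinate $j_0$. Then $x_b-e_j+e_l\in Q$ forces $j=j_0$. All these agents have the same type and the same menu, so they are served at the same site.

Counting $y_0$ and one site for each disturbed block completes Step 1.

For the remaining steps put $D=mB$ and list the coordinates of $x$, block after block, as $x^1,\dots,x^D$.

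**Step 2.** *A summary for (a).*

All boxes are single points. Define the *code* of $x$ by
$$\kappa(x)=\sum_{p=1}^{D}5^{D-p}\,(x^p\bmod 5),$$
with residues in $\{0,\dots,4\}$. Put $\lambda=4D+1$ and $\Lambda=\lambda5^D$. For $h=1,\dots,r$ let
$$v_h(x)=\Lambda\left\lfloor\frac{S_h(x)+\lambda\kappa(x)}{\Lambda}\right\rfloor ,$$
and let $P(x)=\widehat F(v(x))$. Since $0\le\lambda\kappa(x)<\Lambda$, we have $\|v(x)-S(x)\|<\Lambda=\tau/2$.

On $U(x)$ each coordinate ranges over five consecutive integers, so distinct points have distinct codes. Moreover $S_h$ varies on $U(x)$ by at most $4D<\lambda$. Hence $S_h+\lambda\kappa$ is strictly increasing in the code on $U(x)$, and it varies there by at most $4D+\lambda(5^D-1)<\Lambda$. We conclude that
$$\text{on } U(x),\ v_h \text{ is nondecreasing in the code and takes at most two values.}\tag{2}$$

Let $w(x_1,\dots,x_b;x_{>b})$ be the number of indices $h$ for which $v_h$ is not constant on
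$$\{x_1\}\times\dots\times\{x_b\}\times U(x_{b+1})\times\dots\times U(x_B).$$
Condition (W2) is immediate, and (W3) holds with $W=r$. For (W1), consider the subsets of $U(x)$ given by
$$X_u=\{x_1\}\times\dots\times\{x_{b-1}\}\times\{u\}\times U(x_{b+1})\times\dots\times U(x_B),\qquad u\in U(x_b).$$
Earlier blocks supply the more significant digits of the code. So, of any two of these sets, one has all its codes below those of the other. By (2), each $v_h$ is nonconstant on at most one $X_u$. If it is nonconstant on one, it is nonconstant on their union. Summing over $h$ gives (W1), and Step 1 proves (a).

**Step 3.** *A summary for (b).*

Define offsets and indices successively by
$$o_1=0,\qquad c_p=\left\lfloor\frac{x^p-4o_p}{4D}\right\rfloor,\qquad o_{p+1}=o_p+p\,c_p .$$
Given the indices of the earlier blocks, prescribing the $m$ indices of block $b$ confines $x_b$ to a box with $4D$ integers on each side. These boxes partition $\mathbb Z^m$, and we use them for the summary. Let $\underline x$ list the lowest corners of the $B$ recorded boxes, and put $P(x)=\widehat F(S(\underline x))$. Then $\|S(\underline x)-S(x)\|\le4D^2=\tau/2$.

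Consider two points at distance at most 4, and mark the quantities of the second by primes. We claim that
$$(c_1,\dots,c_{p-1})\ne(c'_1,\dots,c'_{p-1})\ \Longrightarrow\ 1\le|o_p-o'_p|\le p-1.\tag{3}$$
If the indices first differ at $p$, then $o_p=o_p'$ and $|c_p-c_p'|=1$, so $|o_{p+1}-o'_{p+1}|=p$. If they differ earlier, we may assume by induction and symmetry that $\Delta=o_p-o'_p$ lies in $[1,p-1]$. The numerator defining $c_p$ minus the one defining $c'_p$ then lies in $[-4p,0]\subseteq[-4D,0]$. Thus $c_p-c'_p\in\{0,-1\}$, and $o_{p+1}-o'_{p+1}$ equals $\Delta$ or $\Delta-p$. This proves (3).

We next count the index sequences that occur on $U(x)$. There coordinate $p$ ranges over five integers $a,\dots,a+4$. Exactly one of $a+1,\dots,a+4$ is a multiple of 4. A sequence $(c_1,\dots,c_{p-1})$ has two continuations if this multiple is congruent to $4o_p$ modulo $4D$, and one otherwise. By (3), distinct sequences have distinct offsets modulo $D$, so at most one of them has two continuations. Therefore at most $D+1$ complete histories occur on $U(x)$.

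For a history $H$ of length $b$, let $w(H;x_{>b})+1$ be the number of complete histories obtained by continuing $H$ with vectors in $U(x_{b+1})\times\dots\times U(x_B)$. These numbers add up over the possible next boxes, which gives (W1). Weight zero means a unique continuation, which gives (W2). We have just proved (W3) with $W=D$. Step 1 now proves (b). ∎

Notice that the number of spare clusters in (a) does not depend on $k$, on the number of sites or types, or on the accuracy $\delta$.

The case $k=1$ is a statement about voting. Take the Borda rule on $J\ge2$ alternatives, with individual scores scaled to $[0,1]$. In a large electorate, a deterministic strategy-proof method with at most $\log J+3$ clusters gives all but $\delta n$ voters one common alternative, whose score is within $2\delta n$ of the highest.

## 3 Transport costs in the plane

In this section preferences are Euclidean: agent $i$ has a peak $p_i\in[0,1]^2$ and prefers nearer locations. Allocation methods thus depend on the reported peaks alone. Fix $\theta\in\{1,2\}$. The *average cost* of a method and its benchmark are
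$$\frac1n\sum_{i\in N} d(p_i,L_i(\mathbf R))^\theta\qquad\text{and}\qquad \mathrm{OPT}_k(\mathbf R)=\min_{P\subset\mathbb R^2,\ 1\le|P|\le k}\ \frac1n\sum_{i\in N} d(p_i,P)^\theta .$$
These are the $k$-median objective for $\theta=1$ and the $k$-means objective for $\theta=2$. The benchmark is not restricted to any set of sites.

**Theorem 6** *Let $0<\varepsilon\le1$ and $q=\lceil20/\varepsilon\rceil$. For Euclidean preferences with peaks in the unit square and every $k$, there is a strategy-proof method whose average cost is at most $\mathrm{OPT}_k+\varepsilon$ at every economy and which forms*

*(a) at most $k+2\log(1/\varepsilon)+11$ clusters, if $n\ge n_0(\varepsilon)$;*

*(b) at most $k+10\log(1/\varepsilon)+46$ clusters, if $n\ge8q^{23}$.*

**Proof.** Let $Y$ consist of the centers of the cells of a $q\times q$ grid on the square. Let $g$ be the indicator vector of an agent's top site in $Y$, so that $r=q^2$. Let $F(v)$ be a plan of least cost for a population placed on $Y$ according to the counts $v$.

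A type is determined by the face containing the peak in the arrangement of the $M\le q^4/2$ bisectors of pairs of sites. An arrangement of $M$ lines has at most $2M^2+1$ vertices, edges and regions in total. Hence $m\le q^8$.

Apply Theorem 5 with $B=q^2$. Since $q\le21/\varepsilon$, its two parts give the stated numbers of clusters. In both parts $s\le10\log q+1\le 5q/2$, because $q\ge20$.

On the square, $d(p,y)^\theta$ is at most 2 and is 3-Lipschitz in each argument, and every point is within $1/q$ of $Y$. An optimal set of locations can be taken inside the square. Moving it to $Y$ gives a plan of true average cost at most $\mathrm{OPT}_k+3/q$.

For any plan, the true average cost and the average cost under the counts $S(\mathbf R')$ differ by at most $3/q+2q^2\tau/n$. The plan $F(S(\mathbf R'))$ therefore has true average cost at most
$$\mathrm{OPT}_k+\frac9q+\frac{4q^2\tau}{n}.$$
The exceptions are also served in $Y$, so they add at most $2s/B+2s/n\le5/q+2s/n$. If $n\ge q^3\tau$, the total excess is at most $20/q\le\varepsilon$. In (a) this threshold is bounded by a function of $\varepsilon$ alone. In (b) we have $\tau\le8q^{20}$. ∎

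Some spare capacity is needed. The following observation adapts a familiar argument, see Procaccia and Tennenholtz (2013), to methods that may assign a few agents badly.

**Proposition 7** *Let $\theta=2$. For every $k$ there is $\varepsilon_k>0$ such that, for all large $n$, every strategy-proof method with at most $k$ clusters has average cost above $\mathrm{OPT}_k+\varepsilon_k$ at some economy.*

**Proof.** Suppose instead that the worst-case excess tends to zero along a sequence of such methods with $n\to\infty$. Put $\gamma=1/(10k)$ and form $k+1$ groups whose sizes differ by at most one. Groups $0,\dots,k-1$ have peaks at the points $u_j=(j/k,1/2)$. The members of the remaining *mobile* group have peaks within $\gamma$ of $u_0$. The estimates below are uniform over these economies.

We have $\mathrm{OPT}_k\le\gamma^2/(k+1)+o(1)$. For large $n$ there must therefore be a service point within $2\gamma$ of each $u_j$, and this accounts for all $k$ of them. Let $y$ be the one near $u_0$. Members of group 0 and of the mobile group are within $3\gamma$ of $y$ and at least $7\gamma$ from every other service point. Compare the method with serving these two groups at their joint centroid and every other group at its peak. Since the excess is $o(1)$, the point $y$ is within $o(1)$ of that centroid, and all but $o(n)$ members of the two groups are served at $y$.

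Start with the mobile group at $(\gamma,1/2)$, so that $y=(\gamma/2,1/2)+o(1)$. Take an unmoved mobile agent served at $y$ and move her peak to $y$. She is still served at $y$, since otherwise she would gain by reporting her old peak. So $y$ remains the service point near $u_0$. We can repeat this until only $o(n)$ mobile agents are unmoved. The centroid is then $(\gamma/4,1/2)+o(1)$, a contradiction. ∎

We do not know whether the logarithms in Theorems 5 and 6 can be replaced by a constant. The population thresholds are also far from practical, and the exceptional agents receive no individual guarantee.

## 4 Anonymous methods

By Theorem 5, two spare clusters suffice in large societies for every technique with one statistic. Under anonymity, no number independent of $k$ suffices.

**Theorem 8** *Let $k\ge2$ and $\delta=1/(12k^2)$. There is a technique with one statistic, on a domain of $k^2$ Euclidean preferences, with the following property. For all large $n$, if an anonymous strategy-proof method with at most $k+s$ clusters, $s\ge0$, reproduces it with tolerance $\delta n$ and $\delta n$ exceptions, then $s(s+1)\ge k$. This remains true if the economy $\mathbf R'$ in Definition 4 may differ from agent to agent.*

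**Proof.** The types have peaks $(\alpha,\beta)\in\{1,\dots,k\}^2$. Call $\alpha$ the *row* and $\beta$ the *column* of a type, and call the type even or odd according to the parity of $\alpha+\beta$. Every row and every column contains both parities.

The *near* plan consists of the $k$ sites $(\alpha,0)$ and the *far* plan of the $k$ sites $(-2k,\beta)$. The top sites of type $(\alpha,\beta)$ in these plans are $(\alpha,0)$ and $(-2k,\beta)$. Every type strictly prefers every near site to every far site. The statistic $S$ is the number of even reports. The technique selects the near plan if $S\ge n/2$ and the far plan otherwise.

Assume that a method as in the statement exists with $s(s+1)<k$. In particular $s<k$. Put $t=\lceil4\delta n\rceil$. Choose a vector $y$ of type counts with sum $n-1+t$, divided as equally as possible between the two parities, and then among the types of each parity. For large $n$, every coordinate of $y$ exceeds $t+\delta n$. We shall label as near or far every nonnegative integer vector $u$ whose sum $|u|$ is at most $t$.

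Let $|u|=t$, and consider an agent facing $n-1$ reports with counts $y-u$. Whatever she reports, more than $\delta n$ agents have that type. By anonymity they are all served at one location, and at least one of them is not an exception. So she receives the top site of her reported type in one of the two plans. If one report gave her a near site and another a far site, the second type would manipulate. Hence all reports lead to the same plan, and we label $u$ by that plan.

If $u$ contains only even types, then $S(y-u)=(n-t)/2+O(1)$. If it contains only odd types, then $S(y-u)=(n+t)/2+O(1)$. Since the tolerance is $\delta n$ and $t\ge4\delta n$, for large $n$ and $|u|=t$ we obtain
$$u\text{ is far if all its types are even, and near if all are odd.}\tag{4}$$

For $|u|<t$ we proceed downwards. Label $u$ *near* if the types $j$ for which $u+e_j$ is far lie in at most $s$ columns. Label it *far* if the types $j$ for which $u+e_j$ is near lie in at most $s$ rows. Both conditions cannot hold, because $s$ rows and $s$ columns do not cover all types. We prove that one of them does.

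Either the near extensions of $u$ meet all $k$ rows, or some row has only far extensions, in which case the far extensions meet all $k$ columns. We treat the first possibility and show that $u$ is near. The second is symmetric.

**Case 1**: $|u|=t-1$. In the economy with counts $y-u$, type $j$ is served by the plan that labels $u+e_j$. All $k$ near sites are in use, so at most $s$ far sites are. Thus $u$ is near.

**Case 2**: $|u|<t-1$. Suppose that the far extensions meet $s+1$ columns. Choose near extensions $j_1,\dots,j_k$ in distinct rows and far extensions $l_0,\dots,l_s$ in distinct columns. Consider the $k(s+1)$ pairs $(j,l)$ of chosen types. For each $j$ the vector $u+e_j$ is near, so $u+e_j+e_l$ is far for at most $s$ of the $l$. For each $l$ the vector $u+e_l$ is far, so $u+e_j+e_l$ is near for at most $s$ of the $j$. Therefore
$$k(s+1)\le ks+(s+1)s,$$
contrary to $s(s+1)<k$. Thus $u$ is near.

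In particular, the zero vector has a label. If it is near, we can add even types one at a time, each time avoiding at most $s$ columns, and remain near until the sum is $t$. If it is far, we can add odd types, avoiding at most $s$ rows, and remain far. Both conclusions contradict (4). ∎

The last sentence of Theorem 8 allows different agents to be served by different plans. With that freedom, $2k$ clusters always suffice and no exceptions are needed. We return to an arbitrary domain $\Re$.

**Theorem 9** *For every clustering technique with $m$ types there is an anonymous strategy-proof method with the following property. At every economy $\mathbf R$ there are two attainable totals $v,v'$ within $2m^2$ of $S(\mathbf R)$ such that each agent is served at her top site in $F(v)$ or at her top site in $F(v')$. In particular, the method forms at most $2k$ clusters.*

**Proof.** For $z\in\mathbb Z^m$ and a residue $a$ modulo $m+1$, let $G_a(z)$ be obtained by rounding every coordinate of $z$ down to the nearest integer congruent to $a$. Let $\sigma_a(z)$ be the sum of its coordinates. Since $\sigma_a(z)\equiv ma\equiv-a$, these $m+1$ sums are distinct. Let $G(z)$ be the vector $G_a(z)$ with the largest sum.

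To an agent who faces reports with counts $z$, offer the menu $\widehat F(S(G(z)))$, where $S$ is extended linearly and $\widehat F$ is as in the proof of Theorem 5. This method is anonymous and strategy-proof.

Let $x$ count all $n$ reports. Let $a$ and $a'$ be the residues with the largest and second largest sums at $x$. Subtracting 1 from every coordinate of $G_a(x)$ gives a vector below $x$ whose coordinates are congruent to $a-1$. Hence
$$\sigma_{a'}(x)\ge\sigma_{a-1}(x)\ge\sigma_a(x)-m.\tag{5}$$

An agent of type $j$ faces $x-e_j$. Passing from $x$ to $x-e_j$ changes only the rounding whose residue is that of $x_j$, and it lowers the sum of that rounding by $m+1$. If this residue is not $a$, then $G(x-e_j)=G_a(x)$. If it is $a$, then (5) gives $G(x-e_j)=G_{a'}(x)$. So at most two menus are offered.

Both vectors differ from $x$ by at most $m$ in each coordinate. Their statistics are therefore within $m^2$ of $S(\mathbf R)$, and the nearest attainable totals are within $2m^2$ of it. ∎

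Theorem 9 does not imply the cost bound of Theorem 6. Two nearly optimal plans may favor different agents, and each agent may be offered the one that suits her less. Theorem 5 avoids this by serving almost everybody from a single plan.
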